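# Learning without a map: On the minimax regret of MDPs with aggregate feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an episodic Markov decision process whose transitions are unknown, whose losses are chosen by an adaptive adversary, and which reports only the total loss of each episode. With horizon $H$, $S$ states per step, $A$ actions and $T$ episodes, the best known regret bound is $\tilde O(H^3S\sqrt{AT})$, while the lower bound is of order $H^2\sqrt{SAT}$. We close this gap in the leading term with a polynomial-time algorithm whose regret is $\tilde O(H^2\sqrt{SAT}+H^9S^2A)$ with high probability. The algorithm estimates the transitions only coarsely. Its loss estimator is arranged so that the resulting errors cancel over time.

## 1. Introduction

Suppose a packet is sent through a network of unreliable routers. Each router is given an instruction, and the next hop is a random function of that instruction. When the packet arrives, the sender learns its route and its total delay, but not the delay of any single hop. The delays may change arbitrarily from one packet to the next. How much does the sender lose by not knowing how the routers respond to instructions? The standard model for this question is the following.

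**Problem 1.** The states are divided into layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_L$. There are $N$ states in total, at most $S$ in each layer, and $A\ge2$ actions. For $h<L$, action $a$ in state $s\in\mathcal S_h$ leads to $s'\in\mathcal S_{h+1}$ with an unknown probability $P(s'|s,a)$. Each episode $t=1,\dots,T$ proceeds as follows.

1. The learner chooses a Markov policy $\pi_t$. An adversary, who knows the past and $\pi_t$, chooses losses $\ell_t(s,a)$ whose sum along every possible trajectory lies in $[0,1]$.
2. A trajectory is drawn from $\pi_t$ and $P$. The learner sees it, together with a number $c_t\in[0,1]$. Given the past, $\ell_t$ and the trajectory, the mean of $c_t$ is the sum of $\ell_t$ along the trajectory.

Let $V_t^\pi$ be the expected total loss of a policy $\pi$ under $\ell_t$. The task is to minimize the regret
$$R_T=\sum_{t=1}^TV_t^{\pi_t}-\min_\pi\sum_{t=1}^TV_t^\pi .$$

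Observing the exact sum is a special case. The next example is informal and only locates the difficulty.

**Example 2.** Take two consecutive layers of $S$ states, where each state-action pair of the first spreads its mass roughly evenly over the second. The usual loss estimator divides an observation by the probability of making it, and here that probability must be estimated. After $T$ evenly spread episodes, each transition has been seen about $T/(S^2A)$ times, so its relative error is about $S\sqrt{A/T}$. Paying this error in every episode costs $S\sqrt{AT}$, which is too large by a factor $\sqrt S$.

On the other hand, suppose a pair is visited with a constant probability $p$, and we reuse its last observation until the next one arrives. Each observation is then used $1/p$ times on average, and we never need to know $p$. An error arises only when $p$ changes.

We combine these two estimators and prove that, with high probability,
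$$R_T=\tilde O\big(\sqrt{LNAT}+L^7SNA\big).$$
The first term is necessary even when $P$ is known. The second depends on $T$ only through logarithms.

The paper is arranged as follows. Section 2 reviews related results, and Section 3 gives the lower bound and two standard tools. Sections 4 and 5 describe the transition model and the algorithm. Section 6 contains the main argument, which controls the effect of inexact importance weights, and Section 7 derives the regret bound. Section 8 applies it to richer kinds of feedback, and Section 9 lists what remains open.

## 2. Previous work

The literature usually takes horizon $H$ and per-step losses in $[0,1]$, and we use these units in this section. Efroni, Merlis and Mannor [1] introduced trajectory feedback with stochastic losses. For that setting, Zhang et al. [2] obtained an asymptotically near-optimal bound. Cohen et al. [3] introduced the adversarial problem and proved $\mathrm{poly}(H,S,A)\sqrt T$ regret.

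The closest work is that of Lancewicki and Mansour [4]. They showed that the minimax regret with known transitions is $\tilde\Theta(H^2\sqrt{SAT})$. With unknown transitions they obtained the leading term $\tilde O(H^3S\sqrt{AT})$, leaving a gap of $H\sqrt S$. Ito et al. [5], building on the shortest-path estimator of Maiti et al. [6], gave algorithms that also adapt to stochastic losses. Their adversarial bound for unknown transitions is again linear in $S$. We know of no published improvement on the bound of [4].

A gap of $\sqrt S$ also appears with richer feedback. Rosenberg and Mansour [7] obtained $\tilde O(H^2S\sqrt{AT})$ when the whole loss function is revealed, and Jin et al. [8] obtained the same rate when the loss of each visited pair is revealed. Tiapkin, Chzhen and Stoltz [9] reached $\tilde O(\mathrm{poly}(H)\sqrt{SAT})$ with full information and an oblivious adversary.

Several components of our algorithm are known:

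- Running exponential weights in each state on the total loss of the episode is from [4].
- Dilated bonuses are due to Luo, Wei and Lee [10], and implicit exploration follows Neu [11].
- Our estimator has the doubly robust form [12]. The last observation serves as its baseline, as in the path-length bounds of Wei and Luo [13] and in SAGA [14]. Waiting times replace importance weights in geometric resampling [15].
- Multiplicatively accurate models of the frequently observed transitions appear in Qiao et al. [16] and in [2].

Our contribution is the argument of Section 6. With this baseline, the error caused by the model can be summed by parts. Its cost is then governed by how fast the policy moves, so a model accuracy independent of $T$ is enough.

## 3. The lower bound and two tools

The rate in the next proposition is known [4]. We include a short proof for the feedback model of Problem 1.

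**Proposition 3.** *Let $L\ge2$, $N=1+(L-1)S$ and $T\ge L^2SA$. There is a transition function such that every learner, even one who knows it, has $\mathbb E R_T\ge\sqrt{LNAT}/64$ for some loss function that is constant in time.*

*Proof.* Put $S$ states in each layer after the first, and make all transitions uniform. For each $s\ne s_1$, draw an action $g(s)$ independently and uniformly. Let $\Delta=\frac18\sqrt{SA/T}$. Set $\ell(s_1,\cdot)=1/4$, and $\ell(s,a)=\Delta\mathbf 1\{a\ne g(s)\}$ elsewhere. Let $c_t$ be Bernoulli. Its mean always lies in $[1/4,1/2]$.

With $F_s=T^{-1}\sum_t\pi_t(g(s)|s)$, the regret is $\sum_{s\ne s_1}(\Delta T/S)(1-F_s)$. Fix $s$ and the values of $g$ at all other states. Let $\mathbb E_0$ refer to the modified problem in which every action at $s$ has loss $\Delta$.

The relative entropy of the observations in the modified problem with respect to the original one is at most $\frac{16}3\Delta^2\,\mathbb E_0n(s,g(s))$, where $n$ counts visits. Also $\sum_a\mathbb E_0n(s,a)=T/S$. Pinsker's inequality, averaged over $g(s)$, gives
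$$\mathbb EF_s\le\frac1A+\sqrt{\frac{8\Delta^2T}{3SA}}\le\frac34 .$$
The expected regret, averaged over $g$, is therefore at least $(L-1)\Delta T/4\ge\sqrt{LNAT}/64$. ∎

The first tool is the performance difference identity [17]. Let $Q_t(s,a)$ be the expected loss under $\ell_t$ from the pair $(s,a)$ onward when $\pi_t$ is followed. If a deterministic policy $\pi^*$ visits $s$ with probability $q^*(s)$, then
$$V_t^{\pi_t}-V_t^{\pi^*}=\sum_sq^*(s)\Big(\sum_a\pi_t(a|s)Q_t(s,a)-Q_t(s,\pi^*(s))\Big).\tag{3.1}$$

The second tool is martingale concentration. Let $\mathcal F_t$ contain everything determined before the trajectory of episode $t$ is drawn, including $\pi_t$ and $\ell_t$. Write $\mathbb E_t$ for expectation given $\mathcal F_t$.

**Proposition 4.** *Let $X_t$ be $\mathcal F_{t+1}$-measurable, and let $R,\iota>0$. Each of the following inequalities holds with probability at least $1-e^{-\iota}$.*

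*(a) If $0\le X_t\le R$, then $\sum_tX_t\le2\sum_t\mathbb E_tX_t+R\iota$.*

*(b) If $0\le X_t\le R$, then $\sum_t\mathbb E_tX_t\le2\sum_tX_t+2R\iota$.*

*(c) If $|X_t|\le R$, then $\sum_t(X_t-\mathbb E_tX_t)\le R^{-1}\sum_t\mathbb E_tX_t^2+R\iota$.*

*Proof.* Scale to $R=1$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$, and on $[-1,1]$ we have $e^x\le1+x+x^2$. Hence the exponentials of the partial sums of
$$X_t-2\mathbb E_tX_t,\qquad \tfrac12\mathbb E_tX_t-X_t,\qquad X_t-\mathbb E_tX_t-\mathbb E_tX_t^2$$
are supermartingales in the three respective cases. Apply Markov's inequality. ∎

## 4. A coarse model

Fix $\delta\in(0,1)$ and set
$$\iota=\ln\frac{6N^2AT}{\delta},\qquad\gamma=\min\Big\{\sqrt{\frac{L\iota}{NAT}},\ \frac1{50L^2}\Big\},$$
$$\varepsilon=\frac1{6000L^2},\qquad\alpha=\frac\varepsilon{2L},\qquad n_0=\Big\lceil\frac{6\iota}{\alpha^2}\Big\rceil=O(L^6\iota).$$

**Definition 5.** A transition $(s,a,s')$ is *known* in episode $t$ if it occurred at least $n_0$ times in earlier episodes. If its $n_0$-th occurrence came at the $\nu$-th visit to $(s,a)$, put $\hat P_t(s'|s,a)=n_0/\nu$. This value is never revised. For other transitions put $\hat P_t(s'|s,a)=0$.

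Let $n_t(s,a)$ count the visits to $(s,a)$ before episode $t$, and put $\lambda_t(s,a)=\min\{1,2Sn_0/n_t(s,a)\}$, with value $1$ if the count is zero. The model of episode $t$ is *accurate* if both of the following hold:

- $|\hat P_t-P|\le\alpha P$ on every known transition.
- For each $(s,a)$, the unknown transitions out of it have total probability at most $\lambda_t(s,a)$.

**Proposition 6.** *With probability at least $1-2N^2Ae^{-\iota}$, the models of all episodes $t\le T+1$ are accurate.*

*Proof.* The successive states reached from $(s,a)$ can be viewed as the beginning of an infinite i.i.d. sequence. Fix $s'$ with $x=P(s'|s,a)>0$, and let $\nu$ be the position of its $n_0$-th occurrence.

If $n_0/\nu>(1+\alpha)x$, then a binomial variable with mean at most $n_0/(1+\alpha)$ is at least $n_0$. If $n_0/\nu<(1-\alpha)x$, then a binomial variable with mean at least $(n_0-1)/(1-\alpha)$ is at most $n_0-1$. By Chernoff's bounds, each event has probability at most $e^{-\alpha^2n_0/6}\le e^{-\iota}$.

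Exclude both events for all transitions. The first condition follows at once. An unknown transition has $\nu>n_t(s,a)$, so $x\le2n_0/n_t(s,a)$. Summing over $s'$ gives the second condition. ∎

*From now on all models are assumed accurate.* Accuracy in episode $t$ is an $\mathcal F_t$-measurable event. Whenever we apply Proposition 4, we set $X_t=0$ if this event fails, so no conditioning on the future is involved.

A *route* to $(s,a)$, where $s\in\mathcal S_h$, is a sequence $\tau=(s_1,a_1,\dots,s_h,a_h)$ ending in $(s,a)$. It is known if all its transitions are known. Write
$$\pi(\tau)=\prod_{j\le h}\pi(a_j|s_j),\qquad w(\tau)=\prod_{j<h}P(s_{j+1}|s_j,a_j).$$
For a known route, define $\hat w(\tau)$ in the same way from $\hat P_t$. This number does not change once the route is known. Since $\alpha=\varepsilon/(2L)$,
$$|\hat w(\tau)-w(\tau)|\le\varepsilon w(\tau).\tag{4.1}$$
Summing over the routes to $(s,a)$ that are known in episode $t$, put
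$$p_t(s,a)=\sum_\tau w(\tau)\pi_t(\tau),\qquad\hat p_t(s,a)=\sum_\tau\hat w(\tau)\pi_t(\tau).$$
Thus $|\hat p_t-p_t|\le\varepsilon p_t$. We write $p_t(s)$ and $\hat p_t(s)$ for the sums over $a$.

Let $I_t(s,a)$ indicate that the trajectory of episode $t$ begins with a known route to $(s,a)$. The learner observes $I_t$, and $\mathbb E_tI_t=p_t$. The following fact is an observation of [4], restricted to known routes.

**Proposition 7.** *For each reachable state $s$ there is an $\mathcal F_t$-measurable number $k_t(s)$ such that $U_t(s,a)=k_t(s)+Q_t(s,a)$ satisfies, for all $a$,*
$$0\le U_t(s,a)\le1,\qquad\mathbb E_t[I_t(s,a)c_t]=p_t(s,a)U_t(s,a).$$

*Proof.* Let $k_t(s)$ be the expected loss accumulated before $s$, given that $s$ is reached by known transitions. If this event has probability zero, use the loss of any possible way of reaching $s$. Given $s$, the action there and the rest of the trajectory are independent of the earlier part. This gives the identity, and it shows that $U_t(s,a)$ is an average of total losses of possible trajectories. ∎

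Since $k_t(s)$ does not depend on the action, (3.1) remains true with $U_t$ in place of $Q_t$.

## 5. The algorithm

Each pair $(s,a)$ stores the feedback $m_t(s,a)$ of the last episode that reached it by a known route.

---

**Algorithm 1** Hold_and_Correct

Start with $\pi_1$ uniform and $m_1\equiv0$. In episode $t$:

1. Compute $\hat p_t$ by the forward recursion
$$\hat p_t(s_1)=1,\qquad\hat p_t(s,a)=\hat p_t(s)\pi_t(a|s),\qquad\hat p_t(s')=\sum_{s,a}\hat p_t(s,a)\hat P_t(s'|s,a).$$
For each pair, set $D_t=\hat p_t+\gamma$, $\beta_t=\gamma/D_t$ and
$$\sigma_t(s,a)=\beta_t(s,a)+\sum_b\pi_t(b|s)\beta_t(s,b).$$

2. Compute bonuses by a backward recursion. For $s\in\mathcal S_h$, let $M=\max_{s'\in\mathcal S_{h+1}}W_t(s')$ and
$$B_t(s,a)=13\sigma_t(s,a)+\big(1+\tfrac1L\big)\min\Big\{M,\ \big(1+\tfrac1L\big)\sum_{s'}\hat P_t(s'|s,a)W_t(s')+\lambda_t(s,a)M\Big\},$$
$$W_t(s)=\sum_a\pi_t(a|s)B_t(s,a).$$
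In the last layer, $B_t=13\sigma_t$.

3. Play $\pi_t$. For each pair, set
$$m_{t+1}=m_t+I_t(c_t-m_t),\qquad\hat U_t=m_t+\frac{m_{t+1}-m_t}{D_t}.$$

4. Set $\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\big(-\frac\gamma4(\hat U_t(s,a)-B_t(s,a))\big)$, and update the model.

---

An episode takes $O(SNA)$ arithmetic operations, and $m_t$ always lies in $[0,1]$. We need three properties of the bonuses. In the last layer we use the conventions that $\lambda_t=0$ and that sums over $s'$ are empty.

**Proposition 8.** *The bonuses satisfy $0\le B_t\le45L$ and*
$$B_t(s,a)\ge13\sigma_t(s,a)+\big(1+\tfrac1L\big)\sum_{s'}P(s'|s,a)W_t(s'),\tag{5.1}$$
$$W_t(s_1)\le e^2\Big(26\gamma NA+180L\sum_{s,a}p_t(s,a)\lambda_t(s,a)\Big).\tag{5.2}$$

*Proof.* Since $\sigma_t\le2$, the first entry of the minimum gives
$$B_t\le26\sum_{j=0}^{L-1}(1+1/L)^j\le26(e-1)L\le45L.$$

Both entries of the minimum are at least $\sum_{s'}P(s'|s,a)W_t(s')$. For the second entry this follows from accuracy and $(1-\alpha)^{-1}\le1+1/L$. This proves (5.1).

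The second entry also gives
$$B_t(s,a)\le13\sigma_t(s,a)+90L\lambda_t(s,a)+(1+1/L)^2\sum_{s'}\hat P_t(s'|s,a)W_t(s').$$
Unrolling this recursion yields $W_t(s_1)\le e^2\sum_{s,a}\hat p_t(13\sigma_t+90L\lambda_t)$. Now use $\sum_{s,a}\hat p_t\sigma_t=2\sum_{s,a}\hat p_t\beta_t\le2\gamma NA$ and $\hat p_t\le2p_t$. ∎

## 6. The error in the weights

Put $\Gamma=4L\gamma$. For the analysis only, define for each pair
$$f_t=\frac1{p_t+\Gamma}-\frac1{\hat p_t+\Gamma},\qquad\tilde U_t=\hat U_t+f_t(m_{t+1}-m_t).$$
The estimator $\tilde U_t$ uses the true probabilities, and Section 7 shows that its bias is small. Here we show that using $\hat U_t$ in its place costs little.

### 6.1. The movement of the route probabilities

Summing over the routes to $(s,a)$ that are known in episode $t$, define
$$v_t(s,a)=\sum_\tau w(\tau)\,|\pi_{t+1}(\tau)-\pi_t(\tau)|.$$
One update may change the policy by a constant factor in every layer. The probability of a single route can therefore change by a factor exponential in $L$. Nevertheless, $v_t$ is small.

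**Proposition 9.** *For every pair $(s,a)$,*
$$\pi_{t+1}(a|s)\le2\pi_t(a|s),\qquad\mathbb E_t|\pi_{t+1}(a|s)-\pi_t(a|s)|\le50L\gamma\,\pi_t(a|s),\tag{6.1}$$
$$v_t(s,a)\le\tfrac12\big(p_t(s,a)+\Gamma\big),\qquad\mathbb E_tv_t(s,a)\le30L^2\gamma\,p_t(s,a).\tag{6.2}$$

*Proof.* Drop the index $t$ and write $\pi'=\pi_{t+1}$. Split the update in two:
$$\pi^\flat\propto\pi\exp\Big(-\frac\gamma4\,\frac{I(c-m)}D\Big),\qquad\pi'\propto\pi^\flat\exp\Big(-\frac\gamma4(m-B)\Big).$$
Call a pair $(x,b)$, and its state $x$, *touched* if $I(x,b)=1$. Each layer has at most one touched pair, and $\pi^\flat$ agrees with $\pi$ at untouched states.

*The change in one state.* At a touched pair $(x,b)$, the first exponent $y$ satisfies $|y|\le\gamma/(4D(x,b))\le1/4$. Hence $\pi^\flat\le e^{1/4}\pi$. For every action $b'$,
$$\pi^\flat(b'|x)-\pi(b'|x)=\frac{\pi(b|x)(e^y-1)}{1+\pi(b|x)(e^y-1)}\big(\mathbf 1\{b'=b\}-\pi(b'|x)\big).$$
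The fraction has absolute value at most $\pi(b|x)(e^{|y|}-1)\le1.2\,\pi(b|x)|y|$. Since $p(x)\pi(b|x)=p(x,b)\le1.1D(x,b)$, we obtain
$$p(x)\,|\pi^\flat(b'|x)-\pi(b'|x)|\le\frac\gamma2\big(\mathbf 1\{b'=b\}+\pi(b'|x)\big).\tag{6.3}$$
The pair $(s,b)$ is touched with probability $p(s)\pi(b|s)$. So (6.3) implies $\mathbb E_t|\pi^\flat(a|s)-\pi(a|s)|\le\gamma\pi(a|s)$.

In the second update $m-B\in[-45L,1]$, so
$$e^{-12L\gamma}\le\pi'(b|x)/\pi^\flat(b|x)\le e^{12L\gamma}\quad\text{for all }(x,b).\tag{6.4}$$
Since $12L^2\gamma\le1/4$, we get $\pi'\le e^{1/2}\pi$ and $|\pi'-\pi^\flat|\le48L\gamma\pi$. This proves (6.1).

*The first update along routes.* Let $r(x,b)$ be the probability of arriving at the pair $(s,a)$ by known transitions, starting from $(x,b)$ and following $\pi$. In the layer of $s$ this is the indicator of $(x,b)=(s,a)$, and in later layers it is zero. Put $r(x)=\sum_b\pi(b|x)r(x,b)$. Define $r^\flat$ in the same way using $\pi^\flat$.

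Let $v^\flat=\sum_\tau w(\tau)|\pi^\flat(\tau)-\pi(\tau)|$, with the sum over known routes to $(s,a)$. Expand the difference of the two products one factor at a time, using $\pi$ before that factor and $\pi^\flat$ after it. Then (6.3) gives
$$v^\flat\le\frac\gamma2\sum_{(x,b)\text{ touched}}\ \sum_{b'}\big(\mathbf 1\{b'=b\}+\pi(b'|x)\big)r^\flat(x,b').\tag{6.5}$$
In particular $v^\flat\le L\gamma$.

To bound the expectation, put
$$\rho_1=\sum_{x\text{ touched}}r(x),\qquad\rho_2=\sum_{(x,b)\text{ touched}}r(x,b).$$
In each layer up to that of $s$, we have $\sum_xp(x)r(x)=\sum_{x,b}p(x,b)r(x,b)=p(s,a)$. Therefore $\mathbb E_t\rho_1$ and $\mathbb E_t\rho_2$ are at most $Lp(s,a)$.

Now classify the continuations from $(x,b')$ to $(s,a)$ by the last touched state that they visit after $x$. Those that visit none have the same probability under both policies, so they contribute at most $r(x,b')$ to $r^\flat(x,b')$. Those whose last touched state is $x'$ contribute at most $\sum_b\pi^\flat(b|x')r(x',b)\le2r(x')$, because the probability of reaching $x'$ is at most one. Hence
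$$r^\flat(x,b')\le r(x,b')+2\rho_1 .$$
Substituting in (6.5) gives $v^\flat\le\frac\gamma2(\rho_1+\rho_2+4L\rho_1)$, and so $\mathbb E_tv^\flat\le3L^2\gamma\,p(s,a)$.

*The second update along routes.* By (6.4), $|\pi'(\tau)-\pi^\flat(\tau)|\le24L^2\gamma\,\pi^\flat(\tau)$. Consequently
$$v(s,a)\le v^\flat+24L^2\gamma\big(p(s,a)+v^\flat\big)\le2v^\flat+24L^2\gamma\,p(s,a).$$
Since $24L^2\gamma\le1/2$, the two bounds on $v^\flat$ give (6.2). ∎

### 6.2. Summation by parts

We first show that the increments of $f_t$, and not only its values, carry a factor $\varepsilon$.

**Proposition 10.** *Let $p,p',v\ge0$, and suppose that*
$$|d|\le\varepsilon p,\qquad|d'|\le\varepsilon p',\qquad|p'-p|\le v,\qquad|d'-d|\le\varepsilon v.$$
*Put $\psi=1/(p+\Gamma)$ and $f=\psi-1/(p+d+\Gamma)$, and define $\psi',f'$ likewise. Then*
$$|f|\le2\varepsilon\psi,\qquad|f'-f|\le4\varepsilon v\psi\psi'.$$

*Proof.* Let $z=d\psi$, $z'=d'\psi'$ and $g(z)=z/(1+z)$. Then $|z|,|z'|\le\varepsilon$ and $f=\psi g(z)$. On $[-\varepsilon,\varepsilon]$, the function $g$ is bounded by $1.2\varepsilon$ in absolute value and is $1.4$-Lipschitz. This gives the first claim.

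Moreover $|\psi'-\psi|\le v\psi\psi'$, and
$$|z'-z|=\psi'\,|d'-d-z(p'-p)|\le2\varepsilon v\psi'.$$
The second claim follows from $f'-f=(\psi'-\psi)g(z')+\psi\,(g(z')-g(z))$. ∎

For the next two propositions, fix a reachable state $s$ and an action $a^*$. We suppress $s$ and regard all quantities as vectors indexed by actions. Put
$$u_t(a)=\pi_t(a)-\mathbf 1\{a=a^*\},\qquad\theta_t(a)=\pi_t(a)+\mathbf 1\{a=a^*\},\qquad\sigma_t^*=\sigma_t(s,a^*).$$
Then $|u_t|\le\min\{1,\theta_t\}$ and $\sum_a\theta_t(a)=2$. Also $\sigma^*_t=\sum_a\theta_t(a)\beta_t(a)$.

**Proposition 11.** *Outside an event of probability $e^{-\iota}$,*
$$\sum_t\langle u_t,\tilde U_t-\hat U_t\rangle\le\sum_t\sigma_t^*+\frac\iota\gamma .$$

*Proof.* Fix an action for the moment, and let $x_t=u_tf_t$. Since $m_1=0$ and $m_t\in[0,1]$,
$$\sum_{t=1}^Tx_t(m_{t+1}-m_t)=x_{T+1}m_{T+1}-\sum_{t=1}^T(x_{t+1}-x_t)m_{t+1}\le|x_{T+1}|+\sum_{t=1}^T|x_{t+1}-x_t|.\tag{6.6}$$

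Let $\psi_t=1/(p_t+\Gamma)$. Between episodes $t$ and $t+1$, both the policy and the set of known routes change. Let $p_t^\circ,\psi_t^\circ,f_t^\circ$ be computed with the new policy and the old set of routes. We apply Proposition 10 to each of the two changes, with $d=\hat p-p$.

For the change of policy, (4.1) verifies its hypotheses with $v=v_t$. Thus
$$|f_t^\circ-f_t|\le4\varepsilon v_t\psi_t\psi_t^\circ .$$
The change of model only adds routes, and it leaves the old weights $\hat w$ unchanged. Here (4.1) verifies the hypotheses with $v=p_{t+1}-p_t^\circ\ge0$. Thus
$$|f_{t+1}-f_t^\circ|\le4\varepsilon(\psi_t^\circ-\psi_{t+1}).$$

Put $\xi_t=|\pi_{t+1}-\pi_t|\psi_t+\theta_{t+1}v_t\psi_t\psi_t^\circ$. Since $\psi_t^\circ\le\psi_t+v_t\psi_t\psi_t^\circ$, we have $\theta_{t+1}\psi_t^\circ\le\theta_t\psi_t+\xi_t$. Therefore
$$\begin{aligned}|x_{t+1}-x_t|&\le|\pi_{t+1}-\pi_t||f_t|+\theta_{t+1}|f_t^\circ-f_t|+\theta_{t+1}|f_{t+1}-f_t^\circ|\\&\le4\varepsilon\xi_t+4\varepsilon\theta_{t+1}(\psi_t^\circ-\psi_{t+1})\\&\le8\varepsilon\xi_t+4\varepsilon(\theta_t\psi_t-\theta_{t+1}\psi_{t+1}).\end{aligned}$$
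The last term telescopes, so the number of model changes does not enter. Sum (6.6) over the actions and use $\psi_t\le1/\Gamma$. With $Z_t=\sum_a\xi_t(a)$, this gives
$$\sum_t\langle u_t,\tilde U_t-\hat U_t\rangle\le8\varepsilon\sum_tZ_t+\frac{12\varepsilon}\Gamma.\tag{6.7}$$

Proposition 9 gives $v_t\psi_t\le1/2$, $\psi_t^\circ\le2\psi_t$ and $\theta_{t+1}\le2\theta_t$. In particular $0\le Z_t\le3/\Gamma$. Its bounds on the expectations, together with $\gamma\psi_t\le2\beta_t$, give
$$\mathbb E_tZ_t\le(50L\gamma+4\cdot30L^2\gamma)\sum_a\theta_t(a)\psi_t(a)\le340L^2\sigma_t^* .$$
By Proposition 4(a), the right side of (6.7) is at most
$$5440\,\varepsilon L^2\sum_t\sigma_t^*+\frac{24\varepsilon\iota+12\varepsilon}\Gamma .$$
The choice of $\varepsilon$ completes the proof. ∎

## 7. The regret

We first bound the regret in a single state, and then sum over the states.

**Proposition 12.** *Outside an event of probability $3e^{-\iota}$,*
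$$\sum_t\langle u_t,U_t\rangle\le\frac{8\iota}\gamma+\sum_t\Big(13\sigma_t(s,a^*)-B_t(s,a^*)+\big(1+\tfrac1L\big)W_t(s)\Big).$$

*Proof.* Write $U_t=(U_t-\tilde U_t)+(\tilde U_t-\hat U_t)+\hat U_t$. Proposition 11 handles the middle term.

*The first term.* We have $\tilde U_t=m_t+\omega_tI_t(c_t-m_t)$, where $\omega_t=1/D_t+f_t$. Drop the index $t$ and let $d=\hat p-p$. Then $f=d/((p+\Gamma)(\hat p+\Gamma))$, so $0\le\omega\le2/D$. Moreover
$$1-p\omega=\frac\gamma D+\frac dD\Big(1-\frac p{p+\Gamma}\cdot\frac{\hat p+\gamma}{\hat p+\Gamma}\Big).$$
The expression in parentheses lies between $0$ and $\Gamma/(p+\Gamma)+\Gamma/(\hat p+\Gamma)$. Its product with $|d|$ is at most $3\varepsilon\Gamma\le\gamma$. Hence $|1-p\omega|\le2\beta$. By Proposition 7, $U_t-\mathbb E_t\tilde U_t=(1-p_t\omega_t)(U_t-m_t)$, and so
$$\langle u_t,U_t-\mathbb E_t\tilde U_t\rangle\le2\sigma_t^* .$$

Next let $Y_t=-\sum_au_t(a)\omega_t(a)I_t(a)(c_t-m_t(a))$, so that $\langle u_t,\mathbb E_t\tilde U_t-\tilde U_t\rangle=Y_t-\mathbb E_tY_t$. At most one summand is nonzero. Thus $|Y_t|\le2/\gamma$ and
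$$\mathbb E_tY_t^2\le4\sum_a\frac{\theta_t(a)p_t(a)}{D_t(a)^2}\le\frac{8\sigma_t^*}\gamma .$$
Proposition 4(c), combined with the bound on the bias, gives
$$\sum_t\langle u_t,U_t-\tilde U_t\rangle\le6\sum_t\sigma_t^*+\frac{2\iota}\gamma.\tag{7.1}$$

*The last term.* Let $G_t=\hat U_t-B_t$. Then $\frac\gamma4|G_t|\le\frac14+12L\gamma\le1$. The usual analysis of exponential weights, based on $e^{-x}\le1-x+x^2$ for $|x|\le1$, gives
$$\sum_t\langle u_t,G_t\rangle\le\frac{4\ln A}\gamma+\frac\gamma4\sum_t\sum_a\pi_t(a)G_t(a)^2 .$$
We have $G_t^2\le4+4I_t/D_t^2+2B_t^2$ and $\gamma B_t/2\le1/L$. Therefore
$$\frac\gamma4\sum_a\pi_t(a)G_t(a)^2\le\gamma+X_t+\frac{W_t(s)}L,\qquad\text{where }X_t=\gamma\sum_a\frac{\pi_t(a)I_t(a)}{D_t(a)^2}.$$
Here $\gamma\le2\sigma_t^*$, because $D_t\le2$. Also $0\le X_t\le1/\gamma$ and $\mathbb E_tX_t\le2\sigma_t^*$. Apply Proposition 4(a) and use $\langle u_t,B_t\rangle=W_t(s)-B_t(s,a^*)$ to get
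$$\sum_t\langle u_t,\hat U_t\rangle\le\frac{5\iota}\gamma+\sum_t\Big(6\sigma_t^*-B_t(s,a^*)+\big(1+\tfrac1L\big)W_t(s)\Big).\tag{7.2}$$
Adding (7.1), (7.2) and Proposition 11 proves the claim. ∎

**Theorem 13.** *There is an absolute constant $C$ such that, for every transition function and every adversary in Problem 1, Algorithm 1 satisfies*
$$R_T\le C\big(\sqrt{LNAT\iota}+L^7SNA\,\iota^2\big)$$
*with probability at least $1-\delta$.*

*Proof.* Apply Proposition 12 to all pairs $(s,a^*)$ with $s$ reachable. The best policy in hindsight is optimal for the single loss function $\sum_t\ell_t$, so we may take it to be a deterministic policy $\pi^*$. By (3.1), Proposition 7 and $\sum_sq^*(s)=L$,
$$R_T\le\frac{8L\iota}\gamma+\sum_t\sum_sq^*(s)\Big(13\sigma_t(s,\pi^*(s))-B_t(s,\pi^*(s))+\big(1+\tfrac1L\big)W_t(s)\Big).$$
By (5.1), the inner sum is at most
$$\big(1+\tfrac1L\big)\sum_sq^*(s)\Big(W_t(s)-\sum_{s'}P(s'|s,\pi^*(s))W_t(s')\Big)=\big(1+\tfrac1L\big)W_t(s_1).$$
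Now (5.2) gives
$$R_T\le\frac{8L\iota}\gamma+52e^2\gamma NAT+360e^2L\sum_t\sum_{s,a}p_t(s,a)\lambda_t(s,a).\tag{7.3}$$

Let $\Lambda_t\in[0,L]$ be the sum of $\lambda_t$ along the trajectory of episode $t$. Since $p_t(s,a)$ is at most the probability of visiting $(s,a)$, we have $\sum_{s,a}p_t\lambda_t\le\mathbb E_t\Lambda_t$. Each visit raises the count of its pair by one, so
$$\sum_t\Lambda_t\le NA\big(1+2Sn_0(1+\ln T)\big).$$
By Proposition 4(b), the last term of (7.3) is $O(LSNAn_0\iota)=O(L^7SNA\iota^2)$. By the choice of $\gamma$, the first two terms are $O(\sqrt{LNAT\iota}+L^3\iota)$.

The excluded events, including that of Proposition 6, have total probability at most $(2N^2A+3NA+1)e^{-\iota}\le\delta$. ∎

**Corollary 14.** *Let $L\ge2$, $N=1+(L-1)S$ and $\delta=1/T$. If $T\ge L^{13}S^2NA\iota^3$, the minimax expected regret of Problem 1 lies between $\sqrt{LNAT}/64$ and $O(\sqrt{LNAT\iota})$, whether or not the transitions are known.*

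*Proof.* In this range the first term of Theorem 13 dominates. Since $R_T\le T$, the exceptional event adds at most one to the expectation. The lower bound is Proposition 3. ∎

## 8. Per-step losses

We now return to the units of Section 2, which also allow a comparison with the usual adversarial MDP.

**Corollary 15.** *Consider an MDP with a fixed initial state, horizon $H$, $S$ states per step, $A$ actions and unknown step-dependent transitions. Let an adaptive adversary choose per-step losses in $[0,1]$. With probability at least $1-\delta$, Algorithm 1, run on the total loss divided by $H$, has regret*
$$O\big(H^2\sqrt{SAT\iota}+H^9S^2A\,\iota^2\big).$$
*This holds with aggregate feedback, with bandit feedback at each step, and with full information.*

*Proof.* Each kind of feedback determines the total loss of the episode. Apply Theorem 13 with $L=H$ and $N\le SH$, and multiply by $H$. ∎

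For aggregate feedback, the leading term improves that of [4] by a factor $H\sqrt S$. It matches the known-transition lower bound of [4] up to logarithms. For the two richer kinds of feedback, it improves the leading terms of [7] and [8] by a factor $\sqrt S$. In those settings the lower bound is of order $\sqrt{H^3SAT}$ [18], so a factor $\sqrt H$ remains.

## 9. Conclusions

We determined, up to logarithmic factors and for $T$ beyond a polynomial threshold, the minimax regret of adversarial MDPs with aggregate feedback and unknown transitions. It has the same order as when the transitions are known. The transition model is used only to set the bonuses and to correct for the movement of the policy, and a fixed relative accuracy serves both purposes.

The additive term is large, and we do not claim that it is optimal. For small $T$, earlier bounds may be better. It remains open whether the rate $\sqrt{LNAT}$ holds for all $T$, and whether the logarithm can be removed. Another question is whether the same estimator can sharpen the gap-dependent bounds of [5].
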